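\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\title{A short proof of optimality for monotone conditional error functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short, self-contained proof of a theorem of Brannath, zur Verth, Dreher and Scharpenberg. The theorem identifies the non-increasing conditional error function with the smallest expected sample size in a two-stage trial whose second stage is sized for a given conditional power. We bound the sample size by a tangent line and read off the sign of the linear term from the monotonising procedure. No auxiliary optimization problem, concave majorant, integration by parts or compactness argument for functions is needed. The proof covers every target conditional power and includes uniqueness, also where the problem is not convex. It further shows that the same function is optimal among all conditional error functions, monotone or not, that keep the level for one explicit conservative p-value.
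\end{abstract}

\section{Introduction}
An adaptive two-stage trial lets the investigator postpone the choice of the final sample size until interim data are at hand. Its validity rests on a conditional error function (CEF), which fixes in advance the significance level of the second stage for each first stage p-value $p_1$; see \cite{PH} and \cite{WB}. When the second stage is sized for a given conditional power, the CEF also determines the expected number of patients. One would like to make this number as small as possible.

Brannath and Bauer \cite{BB} solved this problem by an explicit function of a weight $Q(p_1)$. Their solution can increase in $p_1$, and it may then exceed the nominal level when $p_1$ is conservative. Brannath, zur Verth, Dreher and Scharpenberg \cite{BVDS} therefore optimized over non-increasing CEFs. Their main result, Theorem~4.1, says that it suffices to replace $Q$ by a recursively constructed non-increasing function $\tilde Q$. Their proof passes to an auxiliary problem with weight $\tilde Q$, quotes its solution, and passes back. The ironing method of Myerson \cite{My} and Toikka \cite{To} follows the same pattern. Here we stay in the original problem. The sample size lies above its tangent at the proposed optimum, and the expected linear term is proportional to a difference of two type I error rates under the density $Q/\tilde Q$. This difference has the right sign because the construction of $\tilde Q$ only moves mass to the left.

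Section~\ref{sec:opt} sets out the problem and the tangent inequality. Section~\ref{sec:mon} describes $\tilde Q$ and states the theorem, and Section~\ref{sec:lf} gives the stronger optimality property that comes with our proof. Section~\ref{sec:comp} contains an example and a comparison with earlier proofs, including what we take from them. A discussion closes the main text. Complete proofs, which use no result of \cite{BB} or \cite{BVDS}, are in the appendix.

\section{Optimal conditional error functions}\label{sec:opt}
We use the setting of \cite{BVDS}. Let $0\le\alpha_1<\alpha_0\le1$ be the early rejection and futility boundaries, and let $C=\,]\alpha_1,\alpha_0]$ be the continuation region. A CEF is a measurable function $A:[0,1]\to[0,1]$ that equals $1$ on $[0,\alpha_1]$ and $0$ on $]\alpha_0,1]$. The level condition is
\begin{equation}\label{level}
\alpha_1+\int_C A\,dp_1=\alpha .
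\end{equation}
Fix a target conditional power $cp\in\,]0,1[$ and put $\kappa=\Phi^{-1}(cp)$, where $\Phi$ is the standard normal distribution function and $\varphi$ its density. Up to a design constant, the expected second stage sample size is
\[
N(A)=\int_C\nu(A)\,Q\,dp_1,\qquad \nu(u)=\{\kappa-\Phi^{-1}(u)\}^2\quad(0<u\le cp),\qquad \nu(0)=\infty .
\]
Here $Q=l/\tilde\delta^{\,2}$, where $l$ is the density (or likelihood ratio) of $p_1$ under which we optimize and $\tilde\delta(p_1)$ is the effect size used in the recalculation. The weight $Q$ is positive and finite on $C$; if $\alpha_0=1$, the point $p_1=1$ may be left out. All CEFs are taken to satisfy $A\le cp$ on $C$.

The unconstrained optimum has the form $\psi(-e^c/Q)$, with a function $\psi$ on $]-\infty,0[$ that we now recall. With $z=\Phi^{-1}(1-u)$, differentiation gives
\[
\nu'(u)=-\frac{2(z+\kappa)}{\varphi(z)},\qquad
\nu''(u)=\frac{2(z^2+\kappa z+1)}{\varphi(z)^2}.
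\]
For $|\kappa|\le2$ the derivative $\nu'$ is strictly increasing, and $\psi$ is its inverse. For $|\kappa|>2$ we have $\nu''(u)<0$ exactly when $u_1<u<u_2$, where
\[
u_{1,2}=1-\Phi\bigl(-\kappa/2\pm\sqrt{\kappa^2/4-1}\bigr).
\]
The equation $\nu'(u)=x$ then has at most one solution $\psi_l\le u_1$ and at most one solution $\psi_u\ge u_2$ in $]0,cp[$. If only one of them exists, it is $\psi(x)$. If both exist, then
\begin{equation}\label{rule}
\psi(x)=\psi_l\quad\text{if}\quad x<\frac{\nu(\psi_u)-\nu(\psi_l)}{\psi_u-\psi_l},
\qquad\text{and}\qquad \psi(x)=\psi_u\quad\text{otherwise}.
\end{equation}
This is the function called $\tilde\psi$ in \cite[Theorem~2.1]{BVDS}. We need only the following property of $\psi$.

\begin{lem}\label{lem:tangent}
For every $cp\in\,]0,1[$, $x<0$ and $u\in[0,cp]$,
\begin{equation}\label{tangent}
\nu(u)\ \ge\ \nu\{\psi(x)\}+x\,\{u-\psi(x)\},
\end{equation}
with strict inequality if $u>\psi(x)$. In particular, $\psi$ is non-decreasing.
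\end{lem}

\section{Optimal monotone conditional error functions}\label{sec:mon}
As in \cite{BVDS}, suppose that $Q$ is non-decreasing on each of finitely many disjoint non-empty intervals $D_k=\,]d_{lk},d_{uk}]\subseteq C$, $k=1,\dots,K$, numbered from left to right. On each of the remaining intervals of $C$ it is non-increasing. Put $d_{l,K+1}=\alpha_0$. For the construction below to make sense, $Q$ is assumed to be integrable on $]d_{l1},\alpha_0]$.

\subsection{The monotonised weight}
Starting from $Q_0=Q$, the procedure of \cite{BVDS} sets, for $k=1,\dots,K$,
\begin{equation}\label{rec}
Q_k(p_1)=
\begin{cases}
\max\{q_k,Q_{k-1}(p_1)\} & \text{for } p_1\le d_{lk},\\
q_k & \text{for } d_{lk}<p_1\le d_{uk},\\
\min\{q_k,Q(p_1)\} & \text{for } d_{uk}<p_1\le d_{l,k+1},\\
Q(p_1) & \text{for } p_1>d_{l,k+1},
\end{cases}
\end{equation}
and ends with $\tilde Q=Q_K$. Note that $Q_{k-1}=Q$ to the right of $d_{lk}$. The number $q_k>0$ is chosen so that the step preserves mass:
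\begin{equation}\label{mass}
\int_C(Q_k-Q_{k-1})\,dp_1=0 .
\end{equation}
There is exactly one such number. Indeed, as a function of $q_k$ the integral is finite, continuous, strictly increasing, negative at $0$ and unbounded above.

The function $\tilde Q$ is positive and non-increasing. For if $Q_{k-1}$ is non-increasing up to $d_{lk}$, then the first three pieces in \eqref{rec} are non-increasing and lie above, at and below $q_k$, respectively. So $Q_k$ is non-increasing up to $d_{l,k+1}$.

\subsection{The optimality theorem}
\begin{thm}[{\cite[Theorem~4.1]{BVDS}}]\label{main}
Let $cp\in\,]0,1[$, and let $\tilde A=\psi(-e^c/\tilde Q)$ on $C$, with $c$ such that $\tilde A$ satisfies \eqref{level}. Then $\tilde A$ is non-increasing, and
\[
N(\tilde A)<N(A)
\]
for every non-increasing CEF $A$ that satisfies \eqref{level} and is not almost everywhere equal to $\tilde A$.
\end{thm}

The exception for null sets is unavoidable, since they do not affect $N$. The convention $A\le cp$ is inessential. For $u>cp$ the right side of \eqref{tangent} is negative, so the lemma and the theorem persist under any non-negative measurable extension of $\nu$ to $[0,1]$.

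\section{A least favourable conservative p-value}\label{sec:lf}
The proof has a statistical meaning. Define
\[
f=Q/\tilde Q\ \text{ on } C,\qquad f=1\ \text{ on } [0,1]\setminus C .
\]
The next theorem says that monotonicity can be replaced by a single level condition, taken under $f$. It is a by-product and is not needed for Theorem~\ref{main}.

\begin{thm}\label{lf}
In the setting of Theorem~\ref{main}, $f$ is a probability density with
\[
\int_0^t f\,dp_1\le t\quad(0\le t\le1)\qquad\text{and}\qquad\int_0^1\tilde A f\,dp_1=\alpha .
\]
Moreover, $N(\tilde A)<N(A)$ for every CEF $A$, monotone or not, that satisfies $\int_0^1Af\,dp_1\le\alpha$ and is not almost everywhere equal to $\tilde A$.
\end{thm}

Thus $f$ plays the role of a least favourable null distribution in the classical theory of tests \cite[Section~3.8]{LR}. Ratios of a similar form occur as reverse information projections in \cite{LRR}.

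\section{Example and comparisons}\label{sec:comp}
\subsection{Optimization under the null hypothesis}
Let $l=1$, and let $\tilde\delta$ be non-increasing and bounded away from $0$. Then $Q=\tilde\delta^{-2}$ is non-decreasing on $C$, and a single step replaces it by its mean. So $\tilde A$ is the constant $\bar a=(\alpha-\alpha_1)/(\alpha_0-\alpha_1)$, and $f$ is proportional to $\tilde\delta^{-2}$ on $C$. Our proof reduces to
\[
N(A)-N(\tilde A)\ \ge\ e^c\int_C(\bar a-A)f\,dp_1\ \ge\ 0 .
\]
The second step holds because a non-increasing $A$ has no larger mean under a non-decreasing density than under the uniform one.

The example also shows that the existence of $c$ is a real hypothesis, here as in \cite{BVDS}. If $cp>\Phi(2)$ and $u_1<\bar a<u_2$, no $c$ exists, because $\psi$ omits $]u_1,u_2[$. For $cp\le\Phi(2)$ this cannot happen. In that range $\psi$ is a continuous bijection from $]-\infty,0[$ onto $]0,cp[$ (for $\kappa<-2$ one has $u_1>cp$). By dominated convergence, $c$ then exists for every weight $Q$ as soon as $0<\bar a<cp$.

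\subsection{Comparison of proofs}
The proof in \cite{BVDS} establishes the three links of the chain
\[
\int_C\nu(A)Q\,dp_1\ \ge\int_C\nu(A)\tilde Q\,dp_1\ >\int_C\nu(\tilde A)\tilde Q\,dp_1\ =\int_C\nu(\tilde A)Q\,dp_1 .
\]
The first is an inequality for monotone integrands, and the third is a separate identity for functions of $\tilde Q$. The middle link is the optimality theorem of \cite{BB}, which \cite{BVDS} extends to $|\kappa|>2$ by examining up to three roots of $\nu'(u)=x$. We replace the chain by the pointwise bound \eqref{tangent} and one integral inequality for the bounded function $A-\tilde A$. Strictness requires no separate treatment when $cp>\Phi(2)$, although the tangent may then touch $\nu$ twice, and may do so for a whole interval of p-values.

Ironing \cite{My,To} and isotonic regression \cite{BaBr} offer another route, in which $\tilde Q$ is the slope of the least concave majorant of a primitive of $Q$. It uses the structure of this majorant and an integration or summation by parts. To reach Theorem~\ref{main}, one must also identify the slope with the output of \eqref{rec}. Among recent treatments, Augias \cite{Au} removes the concavity assumption from ironing by means of inverse functions and the interval dominance order. Tokarski \cite{Tk} justifies a recursion of the same shape as \eqref{rec} for concave maximization, using Helly's selection theorem, truncation arguments and an induction over subproblems. Both assume a bounded objective, whereas $\nu$ is unbounded. None of these tools is needed here.

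Our ingredients have clear precedents. The tangent bound is the Lagrangian argument behind the Neyman--Pearson lemma and behind \cite{BB}. The use of a single sign change together with \eqref{mass} is a classical device, and we take its application to \eqref{rec} from the proof of Lemma~A.1 in \cite{BVDS}. Our Lemma~\ref{lem:left} is a form of the variational inequality of isotonic regression \cite{BaBr}. Closest in spirit is the proof by Hu, Tian and Yang \cite[Section~6]{HTY} that pooling adjacent violators on a finite set minimizes all proper losses, which also reduces the loss to a linear term. Our contribution is to linearize under the original weight $Q$, so that $\tilde Q$ enters only through the null density $Q/\tilde Q$. This gives the direct proof, the uniqueness argument for all $cp$, and Theorem~\ref{lf}.

\section{Summary and discussion}
The optimality of the monotonised CEF follows from two facts. The function $\nu$ lies above its tangent at $\psi(x)$, and each monotonising step moves mass to the left within a set on which $\tilde Q$ is constant. The same facts show that requiring monotonicity costs exactly as many patients, on average, as keeping the level for the one conservative density $f$.

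Two questions lie outside Theorem~\ref{main} and are not treated here. One is the form of the optimum when $cp>\Phi(2)$ and no level constant exists. The other is optimization under bounds on the CEF that vary with $p_1$, considered in \cite[Section~6]{BVDS}. Our argument does not apply to such bounds, because the truncated CEF need not be a function of $\tilde Q$.

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{thm}{0}

\begin{proof}[Proof of Lemma~\ref{lem:tangent}]
The function $g(u)=\nu(u)-xu$ tends to $\infty$ as $u\downarrow0$, and $g'(cp)=-x>0$. So $g$ attains its minimum on $[0,cp]$, and every minimizer is an interior point with $\nu'=x$ and $\nu''\ge0$. For $|\kappa|\le2$ the only such point is $\psi(x)$. For $|\kappa|>2$ the only candidates are $\psi_l$ and $\psi_u$, and the condition in \eqref{rule} says $g(\psi_l)<g(\psi_u)$. In both cases $\psi(x)$ is the largest minimizer of $g$, which is \eqref{tangent} with the stated strictness. Adding \eqref{tangent} for the pairs $(x,\psi(y))$ and $(y,\psi(x))$ gives $(y-x)\{\psi(y)-\psi(x)\}\ge0$.
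\end{proof}

Both theorems rest on the following inequality.

\begin{lem}\label{lem:left}
Let $B$ be bounded and measurable on $C$, and non-increasing on every set on which $\tilde Q$ is constant. Then $Bf$, where $f=Q/\tilde Q$, is integrable on $C$ and
\[
\int_C Bf\,dp_1\le\int_C B\,dp_1 .
\]
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:left}]
Consider the points whose value is changed by step $k$ of \eqref{rec}. They all receive the value $q_k$. They lie in $]\alpha_1,d_{l,k+1}]$, where every later step $j$ takes the maximum with $q_j$. So on these points $\tilde Q$ equals the constant $r_k=\max\{q_k,\dots,q_K\}$, and $B$ is non-increasing.

The change $Q_k-Q_{k-1}$ is non-negative to the left of $D_k$, non-increasing on $D_k$ and non-positive to the right of $D_k$. Thus every raised point lies to the left of every lowered point. Choose a real number $m_k$ with $B\ge m_k$ at the raised points and $B\le m_k$ at the lowered ones. Then, everywhere on $C$,
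\[
B-Bf=\sum_{k=1}^K\frac{B}{r_k}\,(Q_k-Q_{k-1})\ \ge\ \sum_{k=1}^K\frac{m_k}{r_k}\,(Q_k-Q_{k-1}).
\]
Both sums are integrable, and the last has integral zero by \eqref{mass}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Since $\tilde Q$ is non-increasing and $\psi$ is non-decreasing, $\tilde A$ is non-increasing. For any CEF $A$, put $x=-e^c/\tilde Q(p_1)$ and $u=A(p_1)$ in \eqref{tangent} and multiply by $Q(p_1)$. This gives
\begin{equation}\label{key}
\nu(A)\,Q\ \ge\ \nu(\tilde A)\,Q-e^c(A-\tilde A)f\quad\text{on } C,\qquad\text{strictly where }A>\tilde A .
\end{equation}
The choice $A=cp$ shows that $\nu(\tilde A)Q\le e^cf$. So $N(\tilde A)<\infty$, by Lemma~\ref{lem:left} with $B=1$.

Now let $A$ be as in the theorem and put $B=A-\tilde A$. By \eqref{level}, $B$ has integral zero. It does not vanish almost everywhere, so it is positive on a set of positive measure. On any set where $\tilde Q$ is constant, $\tilde A$ is constant and $B$ is non-increasing. Integrating \eqref{key} and applying Lemma~\ref{lem:left}, we obtain
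\[
N(A)-N(\tilde A)\ >\ -e^c\int_C Bf\,dp_1\ \ge\ -e^c\int_C B\,dp_1=0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lf}]
Apply Lemma~\ref{lem:left} to $B=\pm1$, to the indicator function of $[0,t]$, and to $B=\pm\tilde A$. As $f=1$ outside $C$, this gives in turn $\int_0^1f\,dp_1=1$, $\int_0^tf\,dp_1\le t$ and $\int_0^1\tilde Af\,dp_1=\alpha$. If $\int_0^1Af\,dp_1\le\alpha$, then integration of \eqref{key} yields
\[
N(A)-N(\tilde A)\ \ge\ e^c\int_C(\tilde A-A)f\,dp_1\ \ge\ 0 .
\]
Equality in the first step forces $A\le\tilde A$ almost everywhere. Since $f>0$, equality in the second step then forces $A=\tilde A$ almost everywhere.
\end{proof}

\end{document}
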